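# Exact Optimal Convergence Rate for Distributed Optimization of Randomly Oriented Costs over Any Network

Claude

*Autonomous unpublished manuscript*

***Abstract*— Let $N$ agents minimize a strongly convex sum of private smooth convex functions on $\mathbb R^K$. We assume that these functions have independent, uniformly random orientations, and we let $K\to\infty$ with $N$ and the number of rounds fixed. Under a calibration condition, we determine the smallest error that each agent can reach at each round on any communication schedule. The minimum is taken over all protocols with messages of $o(K^2)$ bits, with no restriction on local computation. It is attained by a variant of the Alternating Direction Method of Multipliers (ADMM). On a fixed connected network, the optimal error either vanishes after finitely many rounds or decays linearly, at a rate given by an explicit equation in the distances between agents. The calibration condition holds along subsequences when all the functions are uniformly strongly convex. It also holds for Gaussian least squares with $\beta>1$ samples per unknown, even if every local Hessian is singular.**

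***Index Terms*— Distributed optimization, Alternating Direction Method of Multipliers, Communication complexity, Random matrices.**

## I. Introduction

When a large dataset is spread over a network, each agent $n$ holds a convex function $f_n:\mathbb R^K\to\mathbb R$, and the agents look for the solution $x_\star$ of

$$\inf_{x\in\mathbb R^K}\sum_{n=1}^N f_n(x).\tag{1}$$

The ADMM [1] is a standard method for this task. Iutzeler, Bianchi, Ciblat and Hachem [2] expressed its asymptotic rate as the spectral radius of a matrix built from the network and the Hessians at $x_\star$. When all the Hessians equal the same multiple of the identity, they deduced the best penalty for the centralized and ring networks. For distinct Hessians, they examined the best penalty numerically. Their work raises a broader question. Given a network and a population of distinct functions, how fast can (1) be solved, and which penalties achieve this speed?

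The literature gives rate bounds for the ADMM [3] and exact worst-case rates for particular methods [4]. Arjevani and Shamir [5] and Scaman *et al.* [6] proved lower bounds that are tight up to constant factors. These bounds concern worst-case functions, and they require the iterates to remain in the span of previously computed vectors. Without this restriction, [5] treats a single round and leaves several rounds as an open problem. For centralized random problems, exact optimality results are known within classes of first-order methods [7], [8].

In this paper, we answer the question for smooth functions with independent random orientations in large dimension, under Assumptions 1 to 3 below. We obtain i) the exact optimal error of every agent at every fixed round, among all protocols with $o(K^2)$ bits per message, ii) a variant of the ADMM that attains it, and iii) an explicit optimal rate. For example, take Gaussian least squares with $\beta>1$ samples per unknown, shared equally over a vertex-transitive network with distance $d$. The optimal rate $\alpha$ is then the solution of

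$$\frac1N\sum_{j=1}^N\alpha^{-2d(1,j)}=\beta .\tag{2}$$

Several ingredients come from earlier work. The rule for the penalties is that of expectation consistent inference and of orthogonal and vector approximate message passing [9]–[11], whose link with the ADMM appears in [12]. Iterates with martingale increments were used by Montanari [13]. The lower bound follows the logic of pointer chasing [14]. Our main step is Lemma 3, which uses a transportation inequality on the rotation group to obtain the behavior of the algorithm and the lower bound together.

Section II presents the model and the algorithm. The results are stated in Section III and proved in Section IV. Section V applies them to particular networks, and derives worst-case bounds of the type of [5], [6] without a span restriction.

## II. Algorithm and Assumptions

### A. Assumptions on the functions

The number $N\ge2$ is fixed, and limits are taken as $K\to\infty$ unless otherwise stated. We write $|x|$ for the Euclidean norm and $^*$ for transposition, and we set

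$$\langle x,y\rangle=x^*y/K,\qquad \|x\|=|x|/\sqrt K .$$

The letter $G$ denotes a standard Gaussian vector of $\mathbb R^K$.

**Assumption 1** *We have $f_n(x)=\phi_n(O_nx)$, where the functions $\phi_n$ are deterministic and $O_1,\dots,O_N$ are independent and Haar distributed on $SO(K)$.*

**Assumption 2** *There are constants $\mu,L>0$, independent of $K$, such that:*

i) *each $\phi_n$ is of class $C^2$, with $0\le\nabla^2\phi_n\le LI$ and $\|\nabla\phi_n(0)\|\le L$;*

ii) *with probability tending to one, $\sum_nf_n$ is $\mu$-strongly convex.*

The $\phi_n$ may differ from each other. They need not be quadratic, separable or strictly convex. Outside the event in ii), we define $x_\star$ arbitrarily.

### B. Problem reformulation

Give each agent a penalty $\rho_n>0$, and define

$$\eta=\frac{\sum_n\rho_n}{N-1},\qquad p_n(y)=\operatorname*{argmin}_w\Big\{\phi_n(w)+\frac{\rho_n}2|w|^2-y^*w\Big\},\qquad U_n(y)=\eta p_n(y)-y .$$

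The maps $U_n$ are $\Lambda$-Lipschitz with $\Lambda=1+\eta/\min_n\rho_n$, and $\|p_n(0)\|\le L/\rho_n$. The next lemma turns (1) into a fixed point problem.

**Lemma 1** *For any vectors $u(1),\dots,u(N)$, set $\bar x=\eta^{-1}\sum_nu(n)$, $y(n)=\sum_{j\ne n}u(j)$ and $r(n)=O_n^*U_n(O_ny(n))-u(n)$. Then*

$$\Big\|\sum_n\nabla f_n(\bar x)\Big\|\le\eta^{-1}\sum_n(L+\rho_n)\|r(n)\| .$$

*Proof:* The point $w_n=O_n^*p_n(O_ny(n))$ equals $\bar x+r(n)/\eta$ and satisfies $\nabla f_n(w_n)+\rho_nw_n=y(n)$. Sum over $n$, and use $\sum_ny(n)=\sum_n\rho_n\bar x$ and the Lipschitz continuity of the gradients. ∎

We also give each agent a variance $s_\star(n)\ge0$. For $0\le c\le s_\star(n)$, let

$$U_n^c(y)=\mathbb E\,U_n\big(y+\sqrt{s_\star(n)-c}\;G\big).$$

**Assumption 3 (Calibration)** *The numbers $\rho_n$ and $s_\star(n)$ do not depend on $K$, and for every $n$:*

i) $\mathbb E\langle U_n(\sqrt{s_\star(n)}\,G),G\rangle\to0$;

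ii) *$\mathbb E\|U_n^c(\sqrt c\,G)\|^2$ has a limit $\xi_n(c)$ for each $c\in[0,s_\star(n)]$;*

iii) *$s_\star(n)=\sum_{j\ne n}q_\star(j)$, where $q_\star(j)=\xi_j(s_\star(j))$.*

Conditions i) and iii) are $2N$ scalar equations for $2N$ parameters. They do not involve the network. The following existence result is proved in Section IV-E.

**Proposition 1** *If Assumption 2i) holds and $\nabla^2\phi_n\ge\mu I$ for all $n$, then every sequence of dimensions has a subsequence along which Assumption 3 holds for some parameters.*

### C. Networks and protocols

A *schedule* specifies, for each round $k\ge1$, the set $\mathcal H_k(n)\ni n$ of agents heard by $n$. It does not depend on $K$ or on the rotations. Links may be directed and may vary with time.

A pair $(n,k)$ with $k\ge0$ is called a *site*. We write $(j,l)\preceq(n,k)$ if $l\le k$ and there is a chain $j=n_l,\dots,n_k=n$ with $n_{i-1}\in\mathcal H_i(n_i)$. The time of the latest news from $j$ available to $n$ is

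$$\ell_k(n,j)=\max\{l:(j,l)\preceq(n,k)\},$$

with the value $-1$ if there is no such $l$.

On a *fixed network*, $\mathcal H_k(n)$ consists of $n$ and its neighbors in a connected undirected graph with distance $d$ and diameter $D$. Then $\ell_k(n,j)=\max(k-d(n,j),-1)$. The block networks of [2] are covered by joining any two agents that share a block.

In a *protocol*, agent $n$ knows $O_n$, the schedule and all the $\phi_j$. At each time $k\ge0$, it composes a message of $B$ bits, delivered in round $k+1$, and an estimate $\hat x_k(n)$. Both are arbitrary measurable functions of what it knows and has received. Private and shared randomness, independent of the rotations, are allowed. Distinct messages to distinct neighbors are covered by concatenation.

### D. The distributed algorithm

Set $q_k(n)=0$ for $k<0$. For $k\ge0$, define the scalars

$$s_k(n)=\sum_{j\ne n}q_{\ell_k(n,j)}(j),\qquad q_k(n)=\xi_n(s_k(n)).\tag{3}$$

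Each $\xi_n$ is nonnegative and nondecreasing (Lemma 2). By induction, $s_k(n)$ and $q_k(n)$ are nondecreasing in $k$ and bounded by $s_\star(n)$ and $q_\star(n)$.

---

**Calibrated ADMM**

Set $u_k(n)=0$ for $k<0$. At time $k\ge0$, agent $n$ proceeds as follows.

- It adds the latest vectors received from the other agents:
$$y_k(n)=\sum_{j\ne n}u_{\ell_k(n,j)}(j).$$
- It computes
$$x_k(n)=\mathbb E_G\operatorname*{argmin}_w\Big\{f_n(w)+\frac{\rho_n}2|w|^2-w^*\Big(y_k(n)+\sqrt{s_\star(n)-s_k(n)}\,G\Big)\Big\}.$$
- It sets $u_k(n)=\eta x_k(n)-y_k(n)$, and transmits this vector together with the latest vector it holds from each other agent.

---

For quadratic functions, the Gaussian term averages out and the second step is an ordinary proximal step. In general, the rotation invariance of $G$ gives

$$u_k(n)=O_n^*U_n^{s_k(n)}\big(O_ny_k(n)\big).\tag{4}$$

On a tree, one vector per link and direction suffices. Let $r_k(n\to j)$ be the sum of $u_{k-d(n,i)}(i)$ over the agents $i$ on the side of $n$ of the edge $\{n,j\}$. Then

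$$y_k(n)=\sum_{j\sim n}r_{k-1}(j\to n),\qquad r_k(n\to j)=\eta x_k(n)-r_{k-1}(j\to n).\tag{5}$$

This is the message update of the fully relaxed (Peaceman–Rachford) edge-based ADMM with parameter $\rho=\eta/2$ [15]. That method gives agent $n$ the penalty $\rho\deg(n)$. Here the same total penalty is distributed according to Assumption 3.

## III. Main Result

Define

$$e_k(n)=\frac1{\eta^2}\sum_{j=1}^N\big(q_\star(j)-q_{\ell_k(n,j)}(j)\big).\tag{6}$$

**Theorem 1** *Suppose that Assumptions 1 to 3 hold. Fix a schedule, an agent $n$ and a time $k$. As $K\to\infty$:*

i) *The Calibrated ADMM satisfies $\|x_k(n)-x_\star\|^2\to e_k(n)$ in probability. This remains true when each transmitted vector is rounded to $O(K\log K)$ bits.*

ii) *Every protocol with $B=o(K^2)$ satisfies*

$$\|\hat x_k(n)-x_\star\|-\sqrt{e_k(n)+\|\hat x_k(n)-x_k(n)\|^2}\;\longrightarrow\;0\quad\text{in probability.}$$

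Thus $e_k(n)$ is the optimal squared error, and one algorithm attains it at every site. Moreover, any optimal protocol must asymptotically reproduce the iterates $x_k(n)$.

Let $v_n$ be the left derivative of $\xi_n$ at $s_\star(n)$, with $v_n=0$ if $s_\star(n)=0$. Set $\theta_n=v_n/(1+v_n)$, and denote the spectral radius by $\boldsymbol r(\cdot)$.

**Theorem 2** *Suppose that Assumptions 1 to 3 hold, and consider a fixed network.*

i) *If at least two of the $\theta_n$ are positive, the equation*

$$\boldsymbol r\Big(\big[\theta_j\,\alpha^{-2d(i,j)}\big]_{i,j=1}^N\Big)=1\tag{7}$$

*has a unique solution $\alpha\in(0,1)$, and for every agent $n$,*

$$\lim_{k\to\infty}\frac1k\log\sqrt{e_k(n)}=\log\alpha .$$

ii) *Otherwise, $e_k(n)=0$ for all $n$ and all $k\ge2D$.*

The network affects the optimal rate only through its distances, and each function affects it only through one number. Suppose that $\phi_n$ is quadratic, that its Hessian has a limiting spectral law $\nu_n$, and that $s_\star(n)>0$. Then $\xi_n$ is affine. Assumption 3i) and the definition of $\theta_n$ become

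$$\int\frac{d\nu_n(h)}{h+\rho_n}=\frac1\eta,\qquad \frac1{1-\theta_n}=\eta^2\int\frac{d\nu_n(h)}{(h+\rho_n)^2}.\tag{8}$$

The condition $B=o(K^2)$ cannot be relaxed to $B=O(K^2)$. With $O(K^2\log(1/\varepsilon))$ bits, agents can relay quadratic functions to accuracy $\varepsilon$, the Hessians being approximated in operator norm. They then reach an error $O(\varepsilon)$ in $D$ rounds.

The order of the limits also matters. The theorems let $K\to\infty$ first, and make no claim about $k\to\infty$ at fixed $K$.

## IV. Proofs

### A. Analysis of the scalar recursion

**Lemma 2** *Each $\xi_n$ is nonnegative, nondecreasing, convex and Lipschitz. Moreover, $\Theta=\sum_n\theta_n<1$.*

*Proof:* Drop the index $n$, and suppose that $s=s_\star(n)>0$. Let $J$ be the Jacobian of $p$ at $\sqrt sG$. It is symmetric, with spectrum in $[1/(\rho+L),1/\rho]$. Write $\tau=K^{-1}\mathbb E\operatorname{tr}$. The Hermite expansion of $G\mapsto U(\sqrt sG)$ gives

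$$\mathbb E\|U^c(\sqrt cG)\|^2=\sum_{i\ge0}a_i(c/s)^i,\qquad a_i\ge0,\qquad \frac1s\sum_iia_i=\tau\big((\eta J-I)^2\big)\le\Lambda^2 .$$

Passing to the limit proves the first assertion, and shows that $v\le\liminf\tau((\eta J-I)^2)$.

By Gaussian integration by parts, Assumption 3i) means that $\tau(J)\to1/\eta$. In particular, $\sigma=\eta-\rho\ge0$. Applying $\tau$ to the inequality $J(I-\rho J)\ge(I-\rho J)/(\rho+L)$ yields

$$1+v\le\frac\eta\rho\Big(1-\frac\sigma{\rho+L}\Big).$$

Since $1/(1-t)\ge1+t$ for $t<1$, it follows that

$$\theta\le1-\frac\rho\eta\Big(1+\frac\sigma{\rho+L}\Big)=\frac\sigma\eta\,\frac L{\rho+L}.$$

The numbers $\sigma_n=\eta-\rho_n$ sum to $\eta$. Hence $\Theta<1$ when all the $s_\star(n)$ are positive. If some $s_\star(n)$ vanishes, Assumption 3iii) forces $\xi_j=0$ for all $j\ne n$, so $\Theta=0$. ∎

Set $\epsilon_k(n)=q_\star(n)-q_k(n)$ and $\delta_k(n)=\sum_{j\ne n}\epsilon_{\ell_k(n,j)}(j)$. By (3) and convexity, for $k\ge0$,

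$$\epsilon_k(n)=\xi_n(s_\star(n))-\xi_n\big(s_\star(n)-\delta_k(n)\big)\le v_n\delta_k(n).\tag{9}$$

*Proof of Theorem 2:* Let $\mathcal I=\{n:\theta_n>0\}$. By (9), $\epsilon_k(n)=0$ for $n\notin\mathcal I$ and $k\ge0$. If $|\mathcal I|\le1$, all the $\epsilon_k(n)$ therefore vanish for $k\ge D$. This proves ii).

Suppose that $|\mathcal I|\ge2$. The spectral radius in (7) is that of the positive submatrix indexed by $\mathcal I$. It is continuous and strictly decreasing in $\alpha$. It tends to infinity as $\alpha\to0$, and equals $\Theta<1$ at $\alpha=1$. Thus (7) has a unique solution.

Let $(\pi_n)_{n\in\mathcal I}$ be a positive Perron vector at this solution. Since $v_n(1-\theta_n)=\theta_n$, the sequence $w_k(n)=\theta_n\pi_n\alpha^{2k}$ solves

$$w_k(n)=v_n\sum_{j\in\mathcal I\setminus\{n\}}w_{k-d(n,j)}(j).\tag{10}$$

Choose $C$ such that $\epsilon_k\le Cw_k$ on $\mathcal I$ for $0\le k<D$. By (9) and induction, this inequality holds for all $k\ge0$. Hence $e_k(n)=O(\alpha^{2k})$.

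For the converse, let $n\in\mathcal I$. Then $q_\star(n)>0$, and $\epsilon_k(n)>0$ whenever $\delta_k(n)>0$. Since $|\mathcal I|\ge2$, induction shows that $\epsilon_k(n)>0$ for all $k$.

Fix $\lambda\in(0,1)$. As $\delta_k(n)\to0$, we have $\epsilon_k(n)\ge\lambda v_n\delta_k(n)$ for large $k$. Let $\alpha_\lambda$ be the solution of (7) when each $v_n$ is replaced by $\lambda v_n$. Comparison with the corresponding recursion (10) gives $\epsilon_k(n)\ge c\,\alpha_\lambda^{2k}$ on $\mathcal I$, for some $c>0$. Finally, $\alpha_\lambda\to\alpha$ as $\lambda\to1$, and (6) gives i). ∎

### B. One step with a partly revealed rotation

We write $X\simeq Y$ when $\mathbb E\|X-Y\|^2\to0$. Let $W$ be the quadratic Wasserstein distance associated with $\|\cdot\|$, and let $\mathcal N_c$ be the law of $\sqrt cG$.

Given a finite $\sigma$-field $\mathcal F$, we call $X$ *$(\mathcal F,c)$-fresh* if

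$$\mathbb E\,W\big(\mathrm{Law}(X\mid\mathcal F),\mathcal N_c\big)^2\to0 .$$

Equivalently, one can construct from $(\mathcal F,X)$ and independent randomness a standard Gaussian vector $G$, independent of $\mathcal F$, such that $X\simeq\sqrt cG$. Freshness is preserved under $\simeq$, and when $\mathcal F$ is replaced by a smaller $\sigma$-field. It also has the following addition property.

**(A)** *Let $\mathcal F\subset\mathcal F'$. If $X$ is $\mathcal F'$-measurable and $(\mathcal F,c)$-fresh, and $X'$ is $(\mathcal F',c')$-fresh, then $X+X'$ is $(\mathcal F,c+c')$-fresh.*

Indeed, $X+X'\simeq X+\sqrt{c'}G$ with $G$ independent of $\mathcal F'$, and convolution with $\mathcal N_{c'}$ does not increase $W$.

We use two classical inequalities. The first is the Gaussian Poincaré inequality, $\operatorname{Var}g(G)\le\mathbb E|\nabla g(G)|^2$. The second follows from the logarithmic Sobolev inequality on $SO(K)$ [16, Ch. 5] and the Otto–Villani theorem [17]. It states that, for $K\ge3$, any random rotation $O$ of law $\nu$ can be coupled with a Haar rotation $\tilde O$ so that

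$$\mathbb E\|O-\tilde O\|_F^2\le\frac{C_0}K\,\mathrm{KL}(\nu\mid\mathrm{Haar}).\tag{11}$$

Here $C_0$ is an absolute constant, $\|\cdot\|_F$ is the unnormalized Frobenius norm, and $\mathrm{KL}$ is the relative entropy.

In the next lemma we fix an agent, drop its index, and write $s=s_\star(n)$.

**Lemma 3** *Let $O$ be Haar distributed, and let $\mathcal F\subset\mathcal F'$ be finite $\sigma$-fields. Suppose that $\mathcal F$ has $\exp(o(K^2))$ atoms and that $\mathrm{Law}(O\mid\mathcal F')=\mathrm{Law}(O\mid\mathcal F)$. Let $0\le c\le c'\le s$, and suppose that:*

- *$z$ is $\mathcal F$-measurable and $W(\mathrm{Law}(z),\mathcal N_c)\to0$;*
- *$h$ is $\mathcal F'$-measurable and $(\mathcal F,c'-c)$-fresh.*

*Then $W(\mathrm{Law}(z+Oh),\mathcal N_{c'})\to0$, and*

$$X=O^*\big(U^{c'}(z+Oh)-U^c(z)\big)$$

*is $(\mathcal F',\xi(c')-\xi(c))$-fresh.*

*Proof:* Put $a=\sqrt{c'-c}$ and $b=\sqrt{\xi(c')-\xi(c)}$. We will i) construct an independent copy of the rotation, ii) substitute it for $O$, iii) compute two scalar statistics, and iv) identify the conditional law.

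▷ *i)* On an atom of $\mathcal F$ of probability $P$, the conditional law of $O$ has density at most $1/P$ with respect to Haar measure. Its average relative entropy is therefore at most the entropy of $\mathcal F$, which is $o(K^2)$. Apply (11) on each atom. This constructs, from $(\mathcal F,O)$ and independent randomness, a Haar rotation $\tilde O$ that is independent of $\mathcal F$ and satisfies

$$\mathbb E\|E\|_F^2=o(K),\qquad E=O-\tilde O.$$

Using separate randomness, construct from $(\mathcal F,h)$ a standard Gaussian vector $G$, independent of $\mathcal F$, with $h\simeq aG$.

By hypothesis, $O$ and $\mathcal F'$ are independent given $\mathcal F$. Hence $(O,\tilde O)$ and $(\mathcal F',G)$ are independent given $\mathcal F$. Consequently, $G$ is independent of $(\mathcal F,O,\tilde O)$, and $\tilde O$ is independent of $(\mathcal F',G)$.

▷ *ii)* The vector $w=\tilde OG$ is standard Gaussian and independent of $(\mathcal F,O,\tilde O)$. Since $\mathbb E\|EG\|^2=\mathbb E\|E\|_F^2/K\to0$, we have $Oh\simeq aw$. As $w$ is independent of $z$, the first assertion follows.

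Let $V=U^{c'}(z+aw)-U^c(z)$. Given $(\mathcal F,O,\tilde O)$, this vector is centered, by the definition of $U^c$. The Poincaré inequality, applied to each linear form in $V$, bounds its conditional covariance matrix by $a^2\Lambda^2I$. Therefore

$$\mathbb E\|E^*V\|^2\le a^2\Lambda^2\,\mathbb E\|E\|_F^2/K\to0,$$

and so $X\simeq O^*V\simeq\tilde O^*V$.

▷ *iii)* Couple $z\simeq\sqrt cG_0$, where $G_0$ is standard Gaussian and independent of $w$. Then

$$V\simeq V_0=U^{c'}(\sqrt cG_0+aw)-U^c(\sqrt cG_0).$$

Let $Y=\sqrt cG_0+aw+\sqrt{s-c'}\,G_1$, with a further independent standard Gaussian vector $G_1$. We have

$$V_0=\mathbb E[U(Y)\mid G_0,w]-\mathbb E[U(Y)\mid G_0].$$

By orthogonality of conditional expectations and Assumption 3ii), $\mathbb E\|V_0\|^2\to b^2$. If $s=0$, then $V_0=0$. Otherwise, Assumption 3i) gives

$$\mathbb E\langle V_0,w\rangle=\mathbb E\langle U(Y),w\rangle=\frac as\,\mathbb E\langle U(Y),Y\rangle\to0 .$$

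The Poincaré inequality shows that $\|V_0\|$ and $\langle V_0,w\rangle$ have variances $O(1/K)$. Thus $\|V_0\|\to b$ in $L^2$. The projection of $V_0$ on $w$ has norm $|\langle V_0,w\rangle|/\|w\|$, which tends to zero in probability. This norm is bounded by $\|V_0\|$, so it also tends to zero in $L^2$. Writing $V^\perp$ for the projection of $V$ on $w^\perp$, we obtain

$$V\simeq V^\perp,\qquad \|V^\perp\|\to b\ \text{ in }L^2 .$$

▷ *iv)* Condition on $(\mathcal F',G,w)$. Then $V^\perp$ is fixed, and $\tilde O$ is uniform among the rotations sending $G$ to $w$. Hence $\tilde O^*V^\perp$ is uniform on the sphere of radius $\|V^\perp\|$ in the hyperplane $G^\perp$.

This law can be realized by projecting a Gaussian vector on the hyperplane and rescaling it. Its $W$-distance to $\mathcal N_{b^2}$ is therefore at most $\big|\|V^\perp\|-b\big|+O(K^{-1/2})$. Averaging over $(G,w)$, by convexity of $W^2$, shows that $\tilde O^*V^\perp$ is $(\mathcal F',b^2)$-fresh. The same then holds for $X$. ∎

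### C. Recursion over the network

Fix a finite horizon and a deterministic protocol with $B=o(K^2)$. Alongside this protocol, we run a rounded version of the algorithm. With $[\cdot]$ denoting coordinatewise rounding to $K^{-1}\mathbb Z$, it reads

$$\tilde y_k(n)=\sum_{j\ne n}\tilde u_{\ell_k(n,j)}(j),\qquad \tilde u_k(n)=\big[O_n^*U_n^{s_k(n)}(O_n\tilde y_k(n))\big],\qquad \tilde x_k(n)=\frac{\tilde y_k(n)+\tilde u_k(n)}\eta .$$

The maps $U_n^c$ are $\Lambda$-Lipschitz and $\|U_n^c(0)\|$ is bounded. By (4) and induction, all these vectors are bounded in the norm $\|\cdot\|$, and lie within $O(1/K)$ of their unrounded versions. In particular, each rounded vector can be encoded with $O(K\log K)$ bits.

The *record* of the site $(n,k)$ consists of the protocol's message at that site, together with $\tilde u_k(n)$ and $[O_n\tilde y_k(n)]$. It has $o(K^2)$ bits. It is a function of $O_n$ and of the records of the sites strictly preceding $(n,k)$.

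A set $S$ of sites is *closed* if it contains all predecessors of its elements. We denote by $\mathcal F_S$ the $\sigma$-field generated by its records. We also write $S(n,k)=\{(j,l):(j,l)\preceq(n,k)\}$.

**Lemma 4** *Let $S$ be closed. If $(n,k)$ is the last site of agent $n$ in $S$, then $\mathrm{Law}(O_n\mid\mathcal F_S)=\mathrm{Law}(O_n\mid\mathcal F_{S(n,k)})$. If $n$ has no site in $S$, then $O_n$ is independent of $\mathcal F_S$.*

*Proof:* Prescribe values for the records in $S$. They all occur if and only if, at each site, the agent produces the prescribed record when given the prescribed earlier records. Each such condition involves a single rotation. The atom is thus a product event $\bigcap_j\{O_j\in\Omega_j\}$, and the conditional law of $O_n$ is Haar measure conditioned on $\Omega_n$. The set $\Omega_n$ is the same for $S$ and for $S(n,k)$. It is the whole group if $n$ has no site in $S$. ∎

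For a site $\mathsf a=(n,k)$, set

$$\Delta_{\mathsf a}=\tilde u_k(n)-\tilde u_{k-1}(n),\qquad c_{\mathsf a}=q_k(n)-q_{k-1}(n).$$

**Lemma 5** *If $S$ is closed and $\mathcal A$ is a set of sites disjoint from $S$, then $\sum_{\mathsf a\in\mathcal A}\Delta_{\mathsf a}$ is $(\mathcal F_S,\sum_{\mathsf a\in\mathcal A}c_{\mathsf a})$-fresh.*

*Proof:* Consider the following property of a site $\mathsf a=(n,k)$.

**(P)** *We have $W(\mathrm{Law}(O_n\tilde y_k(n)),\mathcal N_{s_k(n)})\to0$. Moreover, $\Delta_{\mathsf a}$ is $(\mathcal F_{S'},c_{\mathsf a})$-fresh for every closed set $S'$ that contains all strict predecessors of $\mathsf a$ but not $\mathsf a$.*

If all sites of $\mathcal A$ satisfy (P), the lemma holds for $\mathcal A$. To see this, add the missing sites to $S$ one by one, in order of increasing time. Every intermediate set is closed, and we apply (A) whenever the added site belongs to $\mathcal A$.

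We prove (P) by induction on $k$. For $k=0$, we have $\tilde y_0(n)=0$ and $\Delta_{\mathsf a}\simeq O_n^*U_n^0(0)$. By Lemma 4, the latter vector is independent of $\mathcal F_{S'}$. It is uniform on a sphere whose squared radius tends to $\xi_n(0)=c_{\mathsf a}$. Hence (P) holds.

For $k\ge1$, take

$$\mathcal F=\mathcal F_{S(n,k-1)},\quad\mathcal F'=\mathcal F_{S'},\quad z=[O_n\tilde y_{k-1}(n)],\quad h=\tilde y_k(n)-\tilde y_{k-1}(n).$$

The last site of $n$ in $S'$ is $(n,k-1)$. Lemma 4 therefore gives $\mathrm{Law}(O_n\mid\mathcal F')=\mathrm{Law}(O_n\mid\mathcal F)$. The vector $z$ is $\mathcal F$-measurable, and $W(\mathrm{Law}(z),\mathcal N_{s_{k-1}(n)})\to0$ by induction.

The vector $h$ is the sum of the increments of the other agents over $S(n,k)\setminus S(n,k-1)$. These sites belong to $S'$ and have times less than $k$. Thus $h$ is $\mathcal F'$-measurable. By induction and the first part of the proof, it is $(\mathcal F,s_k(n)-s_{k-1}(n))$-fresh.

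Lemma 3 now applies with $c=s_{k-1}(n)$ and $c'=s_k(n)$. Since $z+O_nh\simeq O_n\tilde y_k(n)$ and $X\simeq\Delta_{\mathsf a}$, it gives (P). ∎

### D. Proof of Theorem 1

It suffices to treat deterministic protocols. Indeed, a convergence that holds for every sequence of deterministic $B$-bit protocols is uniform over them, and can then be averaged over the random seeds.

Fix $(n,k)$. Write $\hat x_k(n)-\tilde x_k(n)=Rg$, with $R\ge0$ and $\|g\|=1$. Append $[g]$ to the message of the site $(n,k)$, at a cost of $O(K\log K)$ bits.

The statement does not involve rounds after $k$. We may therefore assume that, in these rounds, every agent hears all the others. Take $T>k$, use the horizon $T+1$, and set $\bar x_T=\eta^{-1}\sum_j\tilde u_T(j)$.

▷ *i) The vector $\bar x_T$ approximates $x_\star$.* For $l\ge k$, inequality (9) reads $\epsilon_{l+1}(j)\le v_j\sum_{i\ne j}\epsilon_l(i)$. We also have

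$$v_j\sum_{i\ne j}\theta_i=v_j(\Theta-\theta_j)\le\Theta\theta_j,$$

and $\epsilon_k(j)=0$ when $\theta_j=0$. It follows that $\epsilon_T(j)\le C\Theta^T$. Here and below, $C$ is independent of $T$ and $K$.

Apply Lemma 1 to the vectors $\tilde u_T(j)$. Since $\|U_j^c(y)-U_j(y)\|\le\Lambda\sqrt{s_\star(j)-c}$ for every $y$, the residuals satisfy

$$\|r(j)\|\le\|\Delta_{(j,T+1)}\|+\Lambda\sqrt{s_\star(j)-s_{T+1}(j)}+O(1/K).$$

By Lemma 5, $\|\Delta_{(j,T+1)}\|^2\to c_{(j,T+1)}\le\epsilon_T(j)$ in probability. Strong convexity of the sum then gives

$$\|\bar x_T-x_\star\|\le C\Theta^{T/2}+o_P(1),\tag{12}$$

where $o_P(1)$ tends to zero in probability for fixed $T$.

▷ *ii) The remaining displacement is fresh.* We have

$$\bar x_T-\tilde x_k(n)=\eta^{-1}\sum\Delta_{\mathsf a},$$

where the sum runs over the sites of time at most $T$ outside $S(n,k)$. By Lemma 5, this vector is $(\mathcal F_{S(n,k)},e^{(T)})$-fresh, with

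$$e^{(T)}=e_k(n)-\eta^{-2}\sum_j\epsilon_T(j).$$

The vector $[g]$ is bounded and $\mathcal F_{S(n,k)}$-measurable. Hence $\|\bar x_T-\tilde x_k(n)\|^2\to e^{(T)}$ and $\langle g,\bar x_T-\tilde x_k(n)\rangle\to0$ in probability.

▷ *iii) Conclusion.* Let $Z=x_\star-\tilde x_k(n)$. Since $T$ is arbitrary, step ii) and (12) show that

$$\|Z\|^2\to e_k(n),\qquad\langle g,Z\rangle\to0\qquad\text{in probability.}$$

As $\|x_k(n)-\tilde x_k(n)\|\to0$, the first limit proves assertion i), with and without rounding. Next,

$$\|\hat x_k(n)-x_\star\|^2=\big(R-\langle g,Z\rangle\big)^2+\big(\|Z\|^2-\langle g,Z\rangle^2\big).$$

By the triangle inequality in the plane, $\|\hat x_k(n)-x_\star\|$ differs from $\sqrt{R^2+e_k(n)}$ by at most

$$|\langle g,Z\rangle|+\Big|\sqrt{\|Z\|^2-\langle g,Z\rangle^2}-\sqrt{e_k(n)}\Big| .$$

This quantity tends to zero in probability, which proves ii). ∎

### E. Proof of Proposition 1

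Fix $K$ and $M>0$. Take $\sigma\in[\mu,L]^N$ and $q\in\mathbb R_+^N$ with $Q=\sum_nq_n\le M$. Define the parameters

$$\eta=\sum_n\sigma_n,\qquad\rho_n=\eta-\sigma_n,\qquad s_n=Q-q_n,$$

which satisfy $\eta=\sum_n\rho_n/(N-1)$. Let $Y_n=\sqrt{s_n}G$, and let $J_n$ be the Jacobian of $p_n$ at $Y_n$. Define $\sigma'$ and $q'$ by

$$\frac1{\rho_n+\sigma_n'}=\frac1K\mathbb E\operatorname{tr}J_n,\qquad q_n'=\mathbb E\|U_n(Y_n)\|^2 .$$

The bounds on the Hessians give $\sigma'\in[\mu,L]^N$. By Brouwer's theorem, the continuous map

$$(\sigma,q)\mapsto\Big(\sigma',\ \frac{Mq'}{\max(M,\sum_nq_n')}\Big)$$

has a fixed point.

At this point, integration by parts gives $\mathbb E\langle p_n(Y_n),Y_n\rangle=s_n/\eta$ and $\mathbb E\langle U_n(Y_n),G\rangle=0$. Hence

$$\eta^2\,\mathbb E\|p_n(Y_n)\|^2=q_n'+s_n\ge Q.$$

Strong convexity gives $(\rho_n+\mu)\,\mathbb E\|p_n(Y_n)-p_n(0)\|^2\le s_n/\eta$, and we have $\eta\|p_n(0)\|\le b=NL^2/\mu$. Combining these three inequalities,

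$$s_n\ge\frac{\rho_n+\mu}\eta\,(\sqrt Q-b)_+^2 .$$

Summing over $n$ yields $(N-1)Q\ge(N-1+\mu/L)(\sqrt Q-b)_+^2$. Thus $Q$ is bounded independently of $K$ and $M$. If $M$ exceeds this bound, the fixed point satisfies $q=q'$. The calibration equations then hold exactly in dimension $K$.

Extract a subsequence along which the parameters converge. The functions $t\mapsto\mathbb E\|U_n^{ts_n}(\sqrt{ts_n}G)\|^2$ are uniformly bounded and Lipschitz on $[0,1]$, by the Hermite expansion used in Lemma 2. We may therefore assume that they converge too.

Finally, replace the parameters by their limits. This changes $U_n(\sqrt{s_n}G)$ by $o(1)$ in $L^2$, because $p_n$ is Lipschitz and $\|\partial p_n/\partial\rho_n\|\le\|p_n\|/\rho_n$. Conditional expectations contract $L^2$, so all the limits in Assumption 3 are preserved. ∎

## V. Examples

Consider the least squares functions $f_n(x)=\frac12|A_nx-b_n|^2$. The $m_n\times K$ matrix $A_n$ has Gaussian entries of mean zero and variance $1/K$, the vector $b_n$ is standard Gaussian, and all entries are independent. Assume that $m_n/K\to\beta_n>0$ and $\beta=\sum_n\beta_n>1$. The Hessian of agent $n$ is singular when $m_n<K$.

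**Corollary 1 (Least squares)** *Theorems 1 and 2 apply to this model, with*

$$\eta=\beta-1,\qquad\rho_n=s_\star(n)=(\beta-1)\Big(1-\frac{\beta_n}\beta\Big),\qquad\theta_n=\frac{\beta_n}{\beta^2}.$$

*Proof:* Replacing $A_n$ by $A_nO_n$ does not change the law of the data. We may thus condition on the $(A_n,b_n)$ and use them to define the $\phi_n$. Assumption 2 holds almost surely, by the exponential bounds on the extreme singular values of Gaussian matrices [18].

By the Marchenko–Pastur theorem [19], $K^{-1}\operatorname{tr}(A_n^*A_n+\rho I)^{-1}$ converges to the positive solution $t(\rho)$ of

$$\frac1t=\rho+\frac{\beta_n}{1+t}.$$

The stated parameters give $t(\rho_n)=1/\eta$, which is Assumption 3i). Differentiating the equation gives $-\eta^2t'(\rho_n)=(1-\beta_n/\beta^2)^{-1}$, and (8) yields $\theta_n$. Moreover,

$$\xi_n(c)=\eta^2\big(t(\rho_n)+\rho_nt'(\rho_n)\big)+v_nc=\eta-\rho_n+v_n(c-\rho_n).$$

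Hence $q_\star(n)=\eta-\rho_n$, and Assumption 3iii) follows. ∎

On a fixed network, the optimal rate is unchanged if a signal $A_nx^\circ$ is added to each $b_n$, where $x^\circ$ is deterministic and $\|x^\circ\|$ converges. The lower bound follows by translation, even for protocols that know $x^\circ$.

The algorithm does not use $x^\circ$. After translation, the signal changes its initial values to $-(\eta-\rho_j)x^\circ$. This adds to $u_k(n)$ a linear combination of vectors $C_{n_1}\cdots C_{n_i}x^\circ$, where $C_j=\eta(A_j^*A_j+\rho_jI)^{-1}-I$, $n_1=n$, and consecutive indices differ. The $C_j$ are asymptotically free [20] and have asymptotically zero normalized trace. These vectors are therefore asymptotically orthogonal, with squared norms $v_{n_1}\cdots v_{n_i}\|x^\circ\|^2+o_P(1)$. The limiting squared norm of the added term obeys (10) for $k\ge D$, so it is $O(\alpha^{2k})$.

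### A. The centralized network

Take equal shares $\beta_n=\beta/N$. On a vertex-transitive network, the matrix in (7) has constant row sums, which gives (2). In the centralized network, one round connects all pairs of agents.

**Corollary 2 (Centralized network)** *For least squares with equal shares, the optimal rate and squared error are*

$$\alpha=\sqrt{\frac{N-1}{N\beta-1}},\qquad e_k(n)=\frac\beta{\beta-1}\,\alpha^{2k+2}.$$

Indeed, $v_n=1/(N\beta-1)$, and (9) becomes $\epsilon_k=\alpha^2\epsilon_{k-1}$ with $\epsilon_{-1}=(\beta-1)/N$.

The rate tends to zero as the number of samples grows. For comparison, the standard ADMM has rate at least $1/2$ on this network when all the Hessians equal the same multiple of the identity [2, Cor. 1].

### B. The ring network

**Corollary 3 (Ring network)** *For least squares with equal shares on a ring, the optimal rate solves*

$$\frac1N\sum_{j=0}^{N-1}\alpha^{-2\min(j,N-j)}=\beta .$$

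*If $N\to\infty$ in this equation with $\beta$ fixed, then $N\log(1/\alpha)$ tends to the positive solution $c$ of $(e^c-1)/c=\beta$.*

To obtain the limit, put $\alpha=e^{-c/N}$. The left-hand side is then increasing in $c$ and converges to $\int_0^1e^{ct}dt$.

### C. Arbitrary networks

For least squares on a fixed network, let $\beta\downarrow1$ with the proportions $\beta_n/\beta$ fixed. A first-order expansion of the Perron root in (7) gives

$$\log\frac1\alpha\sim\frac{\beta-1}{2\bar d},\qquad \bar d=\sum_{i,j}\frac{\beta_i\beta_j}{\beta^2}\,d(i,j).$$

In this ill-conditioned regime, the relevant network parameter is thus the mean distance between two samples.

On a general graph, the Calibrated ADMM relays up to $N$ vectors per link. Restricting it to one vector costs at most a factor of two in the exponent.

**Corollary 4 (One vector per link)** *In the setting of Theorem 2i), there is a spanning tree on which the implementation (5) has rate at most $\sqrt\alpha$.*

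*Proof:* A nonnegative matrix of spectral radius one has a row of sum at most one. Choose an agent $o$ such that $\sum_j\theta_j\alpha^{-2d(o,j)}\le1$. The distances in a shortest-path tree rooted at $o$ are at most $d(o,i)+d(o,j)$. At the value $\sqrt\alpha$, the matrix (7) of this tree is entrywise bounded by $[\theta_j\alpha^{-d(o,i)-d(o,j)}]$. This last matrix has rank one and trace at most one. The claim follows by monotonicity of the spectral radius. ∎

Finally, a lower bound for random functions is also a worst-case lower bound. The next result recovers the order of the linear-rate bounds in [5, Th. 1], for two agents with unrelated functions, and in [6, Th. 2]. It requires no span restriction, and holds for each fixed number of rounds in large dimension. Write $\varrho(\kappa)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

**Corollary 5 (Worst-case bounds)** *Let $\kappa=L/\mu>1$. On each network below, there are random quadratic functions with Hessians between $\mu I$ and $LI$, and numbers $a_k>0$, with the following property. For each fixed $k$, every protocol with $B=o(K^2)$ has error at least $a_k-o_P(1)$ at every agent.*

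i) *For two agents, $a_k^{1/k}\to\varrho(\kappa)$.*

ii) *For a path of $3m$ agents, $a_k^{1/k}\to\varrho\big((2\kappa+1)/3\big)^{1/(m+1)}$.*

*Proof:* Give two agents independent rotations of $\frac12x^*Hx-\mathbf 1^*x$, where $H$ is diagonal, with $\lfloor K/2\rfloor$ entries equal to $\mu$ and the others equal to $L$. Equation (8) holds with $\rho_1=\rho_2=\sqrt{\mu L}$, and gives $v_1=v_2=\varrho(\kappa)^2$. Assumption 3 holds with $s_\star(1)=s_\star(2)=\xi_1(0)/(1-v_1)>0$.

Now insert $m\ge0$ relays with zero functions between the two agents. A relay is calibrated by $\rho_n=\eta$ and $s_\star(n)=q_\star(1)+q_\star(2)$, since then $U_n=0$. Equation (7) becomes $\alpha^{m+1}=\varrho(\kappa)$. The case $m=0$ proves i).

For ii), give the first function to each of the first $m$ agents, and the second to each of the last $m$. Give $\frac\mu2|x|^2$ to the remaining agents. Merging each end group into a single agent can only help a protocol. The middle functions are public, so they can be transferred in equal parts to the two ends. This yields the preceding situation with $m$ relays and condition number $(L+\mu/2)/(3\mu/2)=(2\kappa+1)/3$. ∎

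## VI. Conclusion

For smooth convex functions with independent random orientations, a strongly convex sum and calibrated penalties, we determined the optimal large-dimensional error of distributed optimization on every schedule. A variant of the ADMM attains this error, and no protocol with $o(K^2)$ bits per message improves on it. The optimal penalties do not depend on the network, and on a fixed network the optimal rate is given by (7). Convergence at fixed dimension, and the exact optimum for functions with correlated orientations, are not addressed by these results.
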